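# Non-Separable Revision Protocols in Best Response Algorithms for Potential Games with Few Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coucheney, Durand, Gaujal and Touati showed that the best response algorithm converges in all $N$-player potential games with unique best responses exactly when the revision protocol is separable. In particular, some player must be able to revise alone. Their counter-example uses more than $N$ actions per player. Under the same uniqueness assumption, we show that this many actions are needed, up to a logarithmic factor. If players have at most $q\ge2$ actions and $N\ge\lceil q\ln q\rceil+1$, then the protocol that allows all groups of 2 to $\lceil q\ln q\rceil+1$ players converges in every potential game. Hence the least number of actions that makes separability necessary lies between $(N-1)/\ln N$ and the first prime $p\ge N$. For symmetric games, $\lceil q\ln q\rceil+1$ can be replaced by $q+1$, which is optimal for prime $q$. A protocol that uses only groups of at least three players and converges in all potential games with at most $q$ actions exists if and only if $q=2$ and $N\ge5$. These results carry over to the logit dynamics at vanishing temperature.**

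Keywords—Potential Games; Best Response; Simultaneous Revisions; Logit Dynamics.

## I. Introduction

In a finite potential game [1]–[3], players who best respond one at a time end up at a pure Nash equilibrium (NE). Coucheney, Durand, Gaujal and Touati [4] determined how much simultaneous play this property tolerates. Suppose that a random set of players revises at each round. Then the Best Response Algorithm (BRA) converges in all potential games if and only if the family of possible sets is *separable*. Every separable family contains a singleton.

The necessity proof in [4] uses a game in which each of the $N$ players chooses a residue modulo a prime $p>N$. Applications usually have the opposite shape: many users choose among a few routes or channels. This leads to the question studied here: *is separability still necessary when the players have few actions, and how many actions does it take to make it necessary?*

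One could expect a better counter-example to need only a constant number of actions, since a large population can store a lot of information in its profile. We show that this is true for protocols whose sets all have at least three players, where three actions suffice. It is false once pairs are allowed, where about $N/\ln N$ actions are needed.

To our knowledge, the question has not been considered before. The relaxation of separability given in [4] relies on a sparse interaction graph, whereas here all players may interact. Penna and Viennot [5] bound the convergence time under independent revisions, which form a separable protocol. Ashkenazi-Golan, Mergoni Cecchelli and Plumb [6] study the fully simultaneous protocol, which is not separable, but in random games rather than in the worst case. Nisan, Schapira and Zohar [7] give conditions on the game for convergence under simultaneous or delayed updates. The number of actions is known to matter for other uncoupled dynamics [8].

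Section II recalls the model. Section III contains the main result, the resulting bounds on the number of actions, and a sharper threshold for symmetric games. Section IV treats protocols that contain neither singletons nor pairs. Section V transfers the results to smoothed best response, and Section VI constructs the remaining counter-examples.

## II. Potential Games, Revision Protocols and the Number of Actions

A finite game $\mathfrak G=(\mathcal N,\mathcal A,u)$ has players $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, profiles $\mathcal A=\prod_k\mathcal A_k$ and payoffs $u_k:\mathcal A\to\mathbb R$. As in [4], the following assumption is in force throughout.

**Assumption 1 (Unique best responses).** For each player $k$ and profile $x$, the function $\alpha\mapsto u_k(\alpha,x_{-k})$ has a single maximizer, denoted $\mathrm{BR}_k(x)$.

Player $k$ is *satisfied* at $x$ if $x_k=\mathrm{BR}_k(x)$. A NE is a profile at which all players are satisfied.

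By a *potential game* we mean a best-response potential game [3]: there is $F:\mathcal A\to\mathbb R$ such that $\mathrm{BR}_k(x)$ is always the unique maximizer of $F(\cdot,x_{-k})$. This class contains the exact potential games that satisfy Assumption 1. In all our counter-examples every payoff equals $F$, so the results are the same for both classes.

A *revision law* $\rho$ assigns to each profile $x$ a distribution $\rho_x$ over sets of players.

**Assumption 2 (Fixed support).** The support $\mathcal F$ of $\rho_x$ does not depend on $x$, and its sets cover $\mathcal N$.

The word *family* always refers to such a cover. Let $\mathrm{BR}_K(x)$ be the profile obtained from $x$ when all players of $K$ switch at once to their best responses to $x$. Algorithm BRA($\rho$) is the Markov chain that draws $K$ from $\rho_x$ and moves from $x$ to $\mathrm{BR}_K(x)$. It *converges* on $\mathfrak G$ if it reaches a NE almost surely from every initial profile.

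The chain is finite and the NE are absorbing. Convergence therefore means that, from every profile, some finite sequence of sets of $\mathcal F$ leads to a NE. This depends only on $\mathcal F$, and it is preserved when sets are added to $\mathcal F$.

**Definition 1 (Separability [4]).** While some set of $\mathcal F$ is a singleton $\{k\}$, delete $k$ from every set. The family is *separable* if all players are eventually deleted.

If $\mathcal F$ is not separable, the surviving players form a nonempty set $S$ such that

$$|K\cap S|\neq1\quad\text{for all }K\in\mathcal F.\tag{1}$$

**Theorem 2 (Unbounded action sets [4]).** *BRA($\rho$) converges on all potential games over $\mathcal N$ if and only if $\mathcal F$ is separable.*

We now bound the number of actions. We also name a strong form of failure, which will carry over to the smoothed algorithm.

**Definition 3 ($q$-convergence and defeat).** A family $\mathcal F$ is *$q$-convergent* if BRA converges under $\mathcal F$ on every potential game over $\mathcal N$ with at most $q$ actions per player.

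A potential game *defeats* $\mathcal F$ if

1. for all $K\in\mathcal F$, $\mathrm{BR}_K(x)$ is a NE only when $x$ is a NE;
2. payoffs are integers, and at each NE some player has a deviation that loses exactly 1.

By Assumption 1, the deviation in item 2 leads to a profile that is not a NE. By item 1, BRA never reaches a NE from there. The first example is the construction of [4], with a simplified potential.

**Example 1 (The modular game).** Let $p$ be a prime and $S$ a nonempty set of players. The players of $S$ choose in $\mathbb Z/p\mathbb Z$, and the others have a single action. Put $h(x)=\sum_{k\in S}x_k$. All payoffs equal 1 if $h(x)=0$, and 0 otherwise.

The best response of $k\in S$ is $x_k-h(x)$. So the NE are the profiles with $h(x)=0$, and

$$h(\mathrm{BR}_K(x))=(1-|K\cap S|)\,h(x).$$

The game defeats every family in which no set satisfies $|K\cap S|\equiv1\pmod p$. By (1), any non-separable family is defeated in this way for any prime $p\ge N$.

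## III. Convergence without Separability

Our sufficient condition has two ingredients. One produces a satisfied player, and the other lets the players pass satisfaction to one another.

**Definition 4 (Pair graph and stars).** The *pair graph* of $\mathcal F$ has vertex set $\mathcal N$, and its edges are the two-element sets of $\mathcal F$. For a player $k$ and a nonempty set $J\subseteq\mathcal N\setminus\{k\}$, the *star* $(k,J)$ consists of the sets $\{k\}\cup L$ with $\emptyset\ne L\subseteq J$.

A star contains no singleton. Its effect comes from the following inequality. The proof combines a dimension argument [9] with leading terms, as in algebraic proofs of the Sauer–Shelah lemma [10], and then averages over term orders.

**Lemma 5 (Points with private cubes).** *Let $Y\subseteq Z\subseteq\prod_{j\in J}\mathcal A_j$. Suppose that for each $y\in Y$ there is a point $b$, with $b_j\ne y_j$ for all $j$, such that the cube $C(y)=\prod_{j\in J}\{y_j,b_j\}$ satisfies*

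$$C(y)\subseteq Z\qquad\text{and}\qquad C(y)\cap Y=\{y\}.$$

*Then*

$$|Y|\le|Z|\prod_{j\in J}\Big(1-\frac1{|\mathcal A_j|}\Big).$$

*Proof:* For $y\in Y$, define a real function on $\prod_j\mathcal A_j$ by

$$g_y(z)=\begin{cases}(-1)^{|\{j:\,z_j\ne y_j\}|}&\text{if }z\in C(y),\\0&\text{otherwise.}\end{cases}$$

A *line* is a set obtained by fixing all coordinates but one. A line meets $C(y)$ either nowhere or in two points where $g_y$ has opposite signs. So $g_y$ sums to zero on every line.

The restriction of $g_y$ to $Y$ is the indicator of $y$, so these functions are linearly independent. Their span $V$ has dimension $|Y|$. Each function in $V$ is supported in $Z$ and sums to zero on every line.

Choose a linear order on each $\mathcal A_j$, and order the product lexicographically. The *leading point* of a nonzero function is the largest point of its support. By Gaussian elimination, $V$ has a basis whose $|Y|$ leading points are distinct.

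Let $z$ be the leading point of some $g\in V$, and let $j\in J$. Since $g$ sums to zero on the line through $z$ in direction $j$, this line contains another point of the support. That point is smaller than $z$, so $z_j\ne\min\mathcal A_j$. Therefore

$$|Y|\le\big|\{z\in Z:\ z_j\ne\min\mathcal A_j\text{ for all }j\in J\}\big|.$$

Now draw the orders uniformly and independently. Each $z\in Z$ is counted on the right with probability $\prod_j(1-1/|\mathcal A_j|)$. Taking expectations proves the lemma. ■

The bound is relative to $|Z|$ and not to the size of the whole product. This matters because the algorithm may visit only a very small fraction of the profiles.

**Theorem 6 (Convergence to NE without singletons).** *Let $\mathfrak G$ be a potential game. Suppose that the pair graph of $\mathcal F$ is connected and that $\mathcal F$ contains a star $(k,J)$ with*

$$\lambda\stackrel{\rm def}{=}|\mathcal A_k|\prod_{j\in J}\Big(1-\frac1{|\mathcal A_j|}\Big)<1.\tag{2}$$

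*Then BRA($\rho$) converges on $\mathfrak G$.*

*Proof:* Starting from an arbitrary profile, we first reach a profile where $k$ is satisfied, and then a NE.

*a) Satisfying one player:* Choose an integer $t\ge1$ such that

$$\lambda^t\prod_{j\in J}|\mathcal A_j|<1.\tag{3}$$

Let $R_s$ be the set of profiles reachable in at most $s$ rounds using sets of the star, and let $Z_s=\{x_J:x\in R_s\}$. Suppose that $k$ is unsatisfied at every profile of $R_t$.

Players outside $J\cup\{k\}$ never move, and $\mathrm{BR}_k(x)$ does not depend on $x_k$. So on $R_t$ we can write $\mathrm{BR}_k(x)=f(x_J)$.

Fix $s<t$ and $z\in Z_s$. Pick $x\in R_s$ with $x_J=z$, and put $b_j=\mathrm{BR}_j(x)$ for $j\in J$. For $L\subseteq J$, let $z[L]$ be the point that agrees with $b$ on $L$ and with $z$ elsewhere.

If $L\neq\emptyset$, the profile $\mathrm{BR}_{\{k\}\cup L}(x)$ belongs to $R_{s+1}$. In it, the players of $J$ play $z[L]$ and player $k$ plays $f(z)$. Since $k$ is unsatisfied there,

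$$z[L]\in Z_{s+1}\quad\text{and}\quad f(z[L])\ne f(z)\qquad\text{for all nonempty }L\subseteq J.\tag{4}$$

Taking $L=\{j\}$ shows that $b_j\ne z_j$. The points $z[L]$, for $L\subseteq J$, thus form a cube inside $Z_{s+1}$. By (4), $z$ is the only point of this cube where $f$ takes the value $f(z)$.

Hence, for each $\alpha\in\mathcal A_k$, Lemma 5 applies to $Y=\{z\in Z_s:f(z)=\alpha\}$ and $Z=Z_{s+1}$. Summing over $\alpha$ gives $|Z_s|\le\lambda|Z_{s+1}|$. It follows that

$$1=|Z_0|\le\lambda^t|Z_t|\le\lambda^t\prod_{j\in J}|\mathcal A_j|,$$

which contradicts (3).

*b) From one satisfied player to a NE:* As in the sufficiency proof of [4], we use the fact that a satisfied player does not move when selected. Take a closed walk $k=k_0,k_1,\dots,k_m=k$ in the pair graph that visits every player. Select the pairs $\{k_{i-1},k_i\}$ in this order, and repeat the lap indefinitely.

By induction, $k_{i-1}$ is satisfied when $\{k_{i-1},k_i\}$ is selected. Indeed, only $k_i$ can then move, and $k_i$ is satisfied afterwards. Every change of profile is thus a unilateral best response and strictly increases $F$.

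Since $\mathcal A$ is finite, some lap produces no change. Each player is satisfied at some time during that lap, so its constant profile is a NE. ■

Part a) does not use the potential. Moreover, if $\mathcal F$ contains all pairs, the device of part b) can reproduce any sequence of unilateral best responses. For such families, Theorem 6 extends to every game on which the one-at-a-time algorithm converges.

For $q\ge2$, let $\kappa(q)$ be the least integer $r$ such that $q(1-1/q)^{r-1}<1$. Then $\kappa(2)=3$ and $\kappa(3)=4$. Since $1-1/q<e^{-1/q}$,

$$\kappa(q)\le\lceil q\ln q\rceil+1.$$

Write $\mathcal F_{2,r}$ for the family of all sets with at least 2 and at most $r$ players. It contains no singleton, so it is not separable. Let $q^*(N)$ be the least $q$ such that every $q$-convergent family over $N$ players is separable.

**Corollary 7 (Number of actions that makes separability necessary).**

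*(i) If $q\ge2$ and $N\ge\kappa(q)$, then $\mathcal F_{2,\kappa(q)}$ is $q$-convergent.*

*(ii) If $p(N)$ is the least prime that is at least $N$, then*

$$\frac{N-1}{\ln N}<q^*(N)\le p(N).$$

*(iii) For $q\in\{2,3\}$, separability is necessary for $q$-convergence if and only if $N\le q$.*

*Proof:* The family in (i) contains all pairs and a star with $|J|=\kappa(q)-1$. With at most $q$ actions per player, this star has $\lambda\le q(1-1/q)^{|J|}<1$, so Theorem 6 applies.

The upper bound in (ii) is Example 1. For the lower bound, let $q=q^*(N)$. Every family is 1-convergent, so $q\ge2$. By (i), $N<\kappa(q)$. Hence $q(1-1/q)^{N-1}\ge1$, which gives $N-1<q\ln q$. This proves the bound if $q\le N$, and the bound is immediate if $q>N$.

Item (iii) follows from (i) and from Example 1 with $p=q$. ■

By the prime number theorem, $p(N)=(1+o(1))N$. So the modular game of [4] is optimal up to a factor $(1+o(1))\ln N$. The group size in (i) is nearly optimal as well: for every prime $p\le q$ and every $N$, Example 1 with $S=\mathcal N$ defeats $\mathcal F_{2,p}$.

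We have not been able to close the logarithmic gap for general games. A logarithm of the same form appears in the classical upper bound on the length of zero-sum-free sequences in abelian groups (see [11]), and part a) above can be read as a nonlinear zero-sum statement.

The logarithm can be removed for *symmetric* games. In these games all players have the same action set, and each payoff is the same function of the player's own action and of the multiset of the other actions. Routing games in which identical users choose among $q$ paths are of this type.

**Theorem 8 (Threshold for symmetric games).** *If $q\ge2$ and $N\ge q+1$, then BRA converges under $\mathcal F_{2,q+1}$ on every symmetric potential game with $q$ actions. If $q$ is prime then, for every $N$, some symmetric potential game with $q$ actions defeats $\mathcal F_{2,q}$.*

*Proof:* The second claim is Example 1 with $S=\mathcal N$ and $p=q$.

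For the first claim, let $T$ be the set of profiles from which no NE is reachable, and suppose that $T\ne\emptyset$. No revision leaves $T$. By part b) of the proof of Theorem 6, no player is satisfied at any profile of $T$.

Choose $x\in T$ for which the set $U$ of actions in use is as large as possible. By symmetry, all players who use $a\in U$ at $x$ have the same best response $g(a)\ne a$.

The map $g$ has no cycle inside $U$. Otherwise, select one player on each action of the cycle, together with one further player $j$. This is possible since $N>q$, and the selected set belongs to $\mathcal F_{2,q+1}$. The revision preserves the multiset of actions of the players other than $j$. So $j$ becomes satisfied, which is impossible in $T$.

Call an action *crowded* if at least two players use it at $x$. Since $N>q$, crowded actions exist. Let $a_0$ be any of them, and iterate $a_{i+1}=g(a_i)$ until the first index $r$ with $a_r\notin U$. The actions $a_0,\dots,a_{r-1}$ are distinct.

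If $r\ge2$, select one player on each of these $r$ actions. The new profile uses all of $U$ and also $a_r$, contrary to the choice of $x$. Hence $g(a)\notin U$ for every crowded action $a$. In particular, $|U|\le q-1\le N-2$.

Now mark one player on each action of $U$, and select two unmarked players. Both use crowded actions, so both move outside $U$, while the marked players still use all of $U$. This again contradicts the choice of $x$. ■

## IV. Revision Protocols without Pairs

Section III shows that singletons can be removed when there are enough players. We now ask whether pairs can be removed too. This is possible only for games with two actions.

**Theorem 9 (Groups of three or more players).** *Let $q\ge2$. There exists a $q$-convergent family whose sets all have at least three players if and only if $q=2$ and $N\ge5$. In that case, the family of all triples is 2-convergent. No family whose sets all have at least four players is 2-convergent.*

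*Proof:*

*a) Negative statements:* Let all sets of $\mathcal F$ have at least three players. Example 2 in Section VI defeats $\mathcal F$ with at most three actions per player. Two actions suffice in each of the following cases:

- $N=3$, by Example 1 with $p=2$ and $S=\{1,2\}$;
- $N=4$, by Example 4;
- all sets have at least four players, by Example 3.

*b) Triples converge:* Let $N\ge5$, and consider a potential game with at most two actions per player. We may assume that each player has exactly two. Indeed, a single action can be duplicated, the copy lowering its owner's payoff and the potential by 1. The copy is never a best response, so runs from the original profiles are unchanged.

Write $x^L$ for the profile obtained from $x$ by switching the actions of the players in $L$, and $x^a$ for $x^{\{a\}}$. Player $a$ is satisfied at exactly one of $x$ and $x^a$, namely the one with the larger potential.

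Let $T$ be the set of profiles from which no NE is reachable using triples, and suppose that $T\neq\emptyset$. Completing a set to a triple with satisfied players gives the following rule.

> **(R)** If $x\in T$, if $L$ consists of at most three players unsatisfied at $x$, and if at least $3-|L|$ players are satisfied at $x$, then $x^L\in T$.

Let $T^+$ be the set of profiles of $T$ with at least one satisfied player. If $T^+$ were empty, (R) would make $T$ invariant under switching any triple. Switching $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$ in turn switches only player 1. So $T$ would contain both $x$ and $x^1$, and player 1 is satisfied at one of them. Hence $T^+\ne\emptyset$.

Let $z$ maximize $F$ over $T^+$. If $a$ is unsatisfied at $z$, then $z^a$ has a satisfied player and a larger potential, so $z^a\notin T$. Such a player $a$ exists because $z$ is not a NE. By (R), exactly one player is satisfied at $z$, say player $N$. Therefore

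$$z^a\notin T\quad\text{and}\quad F(z^a)>F(z)\qquad\text{for all }a\ne N.\tag{5}$$

By (R), the profile $y=z^{\{1,2\}}$ belongs to $T$. Player 1 is unsatisfied at $y$, since otherwise $y\in T^+$ and $F(y)>F(y^1)=F(z^2)>F(z)$. The same holds for player 2.

Since $y^1=z^2\notin T$, rule (R) shows that at most one player is satisfied at $y$. So some $c\in\{3,4\}$ is unsatisfied at $y$, and $c\ne N$ because $N\ge5$. Applying (R) once more gives $z^c=y^{\{1,2,c\}}\in T$, which contradicts (5). ■

In particular, consider the protocol that selects exactly $m$ players uniformly at random. It converges in all potential games with at most two actions per player if and only if $m=1$, or $m=3$ and $N\ge5$. The case $m=2$ is excluded by Example 1 with $p=2$ and $S=\mathcal N$.

## V. Extension to Smoothed Best Response

In the smoothed algorithm of [4], also known as the logit-response dynamics [12], each selected player $k$ independently picks action $\alpha$ with probability proportional to $\exp(\theta u_k(\alpha,x_{-k}))$. For each $\theta\ge0$ this chain is irreducible. Let $\pi_\theta$ be its stationary distribution, and let $E$ be the set of NE.

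**Theorem 10 (Same thresholds for the logit choice).** *Let $\mathfrak G$ be a potential game.*

*(i) If BRA($\rho$) converges on $\mathfrak G$, then $\pi_\theta(E)\to1$ as $\theta\to\infty$.*

*(ii) If $\mathfrak G$ defeats the support of $\rho$, then $\sup_{\theta\ge0}\pi_\theta(E)<1$.*

*Consequently, Theorems 6, 8 and 9 and Corollary 7 remain true when convergence is taken to mean $\pi_\theta(E)\to1$.*

*Proof:* Item (i) is the standard perturbation argument (see [13], and compare Theorem 9 of [4]). By Assumption 1, the transition matrix tends to that of BRA($\rho$). Every limit point of $\pi_\theta$ is then stationary for BRA($\rho$), and is therefore supported on $E$.

For (ii), let $q$ bound the number of actions, and let $\delta>0$ be the least value of $\rho_x(K)$ over all profiles $x$ and all $K\in\mathcal F$.

At a NE, some player has a deviation that loses exactly 1. With probability at least $\delta q^{-N}e^{-\theta}$, that player is selected and deviates while all the others keep their actions. The resulting profile is outside $E$.

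From a profile outside $E$, the chain can enter $E$ only if some selected player does not best respond. Payoffs are integers, so this has probability at most $Nqe^{-\theta}$.

The stationary flows out of $E$ and into $E$ are equal. Hence

$$\delta q^{-N}\,\pi_\theta(E)\le Nq\,\big(1-\pi_\theta(E)\big),$$

which proves (ii). The last claim holds because each negative statement in those results is proved with a game that defeats the family. ■

## VI. Examples

The three games below complete the proof of Theorem 9. Example 2 shows that three actions defeat every family without singletons and pairs. Example 3 shows that two actions suffice if triples are absent too. Example 4 explains the condition $N\ge5$.

In each game, all payoffs equal an integer-valued potential $F$, and each NE has a deviation that loses exactly 1. We identify the NE and check item 1 of Definition 3.

**Example 2 (Three actions defeat all groups of at least three players).** Let $N\ge3$. One player, the *controller*, chooses $c\in\{0,1\}$. The other $N-1$ players form the *crowd* and choose in $\{0,a,b\}$. Let $\alpha$ and $\beta$ count the crowd players who use $a$ and $b$. The potential is:

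| $(\alpha,\beta)$ | $c=0$ | $c=1$ |
|---|---|---|
| $(0,0)$ | $1$ | $0$ |
| $(1,0)$ | $2$ | $-4$ |
| any other | $\beta-4N$ | $-2\alpha-\beta$ |

The controller's best response is 0 in the first two rows and 1 in the third. Say that a crowd player *sees* the counts of $a$ and $b$ among the other crowd players. Its best response is unique, and is given by:

| counts seen | $c=0$ | $c=1$ |
|---|---|---|
| $(0,0)$ | $a$ | $0$ |
| $(1,0)$ | $0$ | $b$ |
| any other | $b$ | $0$ |

There is no NE with $c=1$. Action $a$ is then never a best response, which forces $\alpha=0$ and then $\beta=0$, so the controller is unsatisfied. With $c=0$, the controller is satisfied only in the first two rows of the potential, and the crowd is unsatisfied in the first. So the NE are the profiles with $(\alpha,\beta,c)=(1,0,0)$.

Suppose that $|K|\ge3$ and that $\mathrm{BR}_K(x)$ is a NE. The set $K$ contains two crowd players $i$ and $j$.

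Assume first that $c=1$ at $x$. The controller must switch, so the counts at $x$ are $(0,0)$ or $(1,0)$. In the first case the crowd stays at 0. In the second case, one of $i$ and $j$ sees $(1,0)$ and moves to $b$. Neither outcome is a NE.

So $c=0$ at $x$. No selected crowd player chooses $b$, hence each of them sees $(0,0)$ or $(1,0)$. Every crowd player is seen by $i$ or by $j$, so $\beta=0$ and $\alpha\le2$ at $x$.

- If $\alpha=0$, both $i$ and $j$ move to $a$, and the outcome is not a NE.
- If $\alpha=2$, the selected crowd players are exactly the two who use $a$. Both move to 0, and the outcome is not a NE.

Thus $\alpha=1$, and $x$ is a NE.

**Example 3 (Two actions defeat all groups of at least four players).** Let $N\ge4$, and let all players choose in $\{0,1\}$. Two players are controllers and the others form the crowd. Let $s$ be the number of controllers who play 1, and $w$ the number of crowd players who play 1. The potential is:

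| | $s=0$ | $s=1$ | $s=2$ |
|---|---|---|---|
| $w=0$ | $1$ | $0$ | $-1$ |
| $w=1$ | $2$ | $1-3N$ | $-2$ |
| $w\ge2$ | $w-4N$ | $w-3N$ | $-1-w$ |

A controller's best response is 0 if $w=0$, the action of the other controller if $w=1$, and 1 if $w\ge2$. For a crowd player who sees $v$ other crowd players at 1, the best response is:

- if $s=0$, action 0 when $v=1$ and action 1 otherwise;
- if $s=1$, action 0 when $v=0$ and action 1 otherwise;
- if $s=2$, action 0.

Both controllers are satisfied only when $s=0$ and $w\le1$, or when $s=2$ and $w\ge1$. Among these cases, the whole crowd is satisfied exactly when $(w,s)=(1,0)$. These profiles are the NE.

Suppose that $|K|\ge4$ and that $\mathrm{BR}_K(x)$ is a NE. We rule out each value of $(w,s)$ at $x$ other than $(1,0)$.

- If $w=0$, at least two crowd players are selected and they all choose the same action. The new value of $w$ is not 1.
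- If $(w,s)=(1,2)$, both controllers stay at 1.
- If $(w,s)=(1,1)$, the controller at 0 would move to 1, so it is not selected. Then at least three crowd players are selected. At least two of them see $v=1$ and choose 1.
- If $w\ge2$, a selected controller would choose 1, so $K$ consists of at least four crowd players. The value of $s$ does not change, hence $s=0$. At most two crowd players see $v=1$, so at least two selected players choose 1.

Thus $x$ is a NE.

**Example 4 (Triples fail with four players).** Four players choose between two links, 0 and 1. Let $w$ be the load of link 1, and let $F=-|w-2|$. A player's best response is the link used by fewer of the three other players, and the NE are the profiles with $w=2$.

If $w\le1$, every player's best response is link 1. After at least three players revise, the load is therefore at least 3. Symmetrically, a load of at least 3 is followed by a load of at most 1. The balanced load is never reached.

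## References

[1] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. of Game Theory*, vol. 2, pp. 65–67, 1973.

[2] D. Monderer and L. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[3] M. Voorneveld, "Best-response potential games," *Economics Letters*, vol. 66, pp. 289–295, 2000.

[4] P. Coucheney, S. Durand, B. Gaujal, and C. Touati, "General revision protocols in best response algorithms for potential games," in *Proc. NetGCoop*, 2014.

[5] P. Penna and L. Viennot, "Independent lazy better-response dynamics on network games," arXiv:1609.08953.

[6] G. Ashkenazi-Golan, D. Mergoni Cecchelli, and E. Plumb, "Simultaneous best-response dynamics in random potential games," arXiv:2505.10378.

[7] N. Nisan, M. Schapira, and A. Zohar, "Asynchronous best-reply dynamics," in *Proc. WINE*, 2008.

[8] A. D. Jaggard, N. Lutz, M. Schapira, and R. N. Wright, "Self-stabilizing uncoupled dynamics," arXiv:1403.5791.

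[9] L. Babai and P. Frankl, *Linear Algebra Methods in Combinatorics*. University of Chicago, 1992.

[10] R. P. Anstee, L. Rónyai, and A. Sali, "Shattering news," *Graphs and Combinatorics*, vol. 18, pp. 59–73, 2002.

[11] W. R. Alford, A. Granville, and C. Pomerance, "There are infinitely many Carmichael numbers," *Annals of Mathematics*, vol. 139, pp. 703–722, 1994.

[12] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games and Economic Behavior*, vol. 68, pp. 413–427, 2010.

[13] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, pp. 57–84, 1993.
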